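\documentclass[5p,twocolumn]{elsarticle}
\biboptions{numbers,sort&compress}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dive}{div}
\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\cL{{\mathcal L}}
\def\cG{{\mathcal G}}
\def\cN{{\mathcal N}}
\def\bx{{\mathbf x}}
\def\bff{{\mathbf f}}
\def\ii{{\mathrm i}}

\begin{document}

\begin{frontmatter}

\title{Without the integrability condition, the Riemannian edge-energy feedback\\ is guaranteed to synchronize only on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Cellier-Devaux, Astolfi and Andrieu synchronizes identical single-input nonlinear agents over any connected undirected weighted graph, given a metric that satisfies a Riccati inequality, a Killing condition and an integrability condition. We determine on which graphs the last condition can be deleted. The feedback still makes sense without it, as a sum of integrals along geodesics. For smooth agents satisfying the remaining hypotheses, it gives global exponential synchronization on every tree above an explicit gain. For every connected weighted graph with a cycle, we construct such an agent in $\RR^4$ for which an open set of initial states fails to synchronize, whatever the gain. One agent in $\RR^3$ has this property on all rings with unit weights, and it satisfies the three conditions for no metric. We also give a graph-independent bound on the integrability defect below which global synchronization persists. The bound is optimal up to a large absolute factor.
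\end{abstract}

\end{frontmatter}

\section{Introduction}

Contraction metrics extend the Riccati-based synchronization of linear agents to nonlinear input-affine agents $\dot x=f(x)+g(x)u$. The designs of \cite{giac21,giac24,source} ask for a metric $P$ with three properties: it solves a Riccati inequality, the field $g$ is Killing, and the row vector $g^\top P$ is the differential of a function $\alpha$. Neighbouring agents are then coupled through the differences of their values of $\alpha$. Networks with a leader are treated in \cite{giac21,giac24}. Cellier-Devaux, Astolfi and Andrieu \cite{source} obtain global exponential synchronization on all connected undirected weighted graphs, using the sum of the Riemannian energies of the edges as a Lyapunov function.

The third property, integrability, is a partial differential equation on $P$ and is hard to enforce. A version of it appears already in the global result for two agents of \cite{ajp} and in the local result for networks of \cite{ajt}. Small violations are handled in \cite{giac24} for networks with a leader. For the tracking problem, in contrast, no integrability is needed: Manchester and Slotine \cite{ccm} integrate the differential gain along a geodesic. The same device is available in a network. One replaces $\alpha(x_k)-\alpha(x_j)$ by the integral of $g^\top P$ along a shortest geodesic from $x_j$ to $x_k$. The resulting law is steepest descent of the edge energy in the input directions, and it equals the law of \cite{source} whenever $\alpha$ exists. It is natural to ask whether the theorem of \cite{source} holds for this law with the integrability condition deleted.

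The first objective of this note is to show that it does on trees. On other graphs the energy balance contains one extra term, carried by the cycle space of the graph. We bound this term by the integrability defect, uniformly in the graph and in the gain.

The second and main objective is to show that the extra term cannot be removed by a better analysis. For every connected weighted graph with a cycle we construct an agent that meets all the other hypotheses of \cite{source}, and whose network has a stable unsynchronized periodic solution on which every input vanishes. Raising the gain therefore has no effect. For rings with unit weights, a single three-dimensional agent serves for all network sizes. At high gain it synchronizes globally on a path, and joining the two ends of the path destroys this property for all gains.

We use several known ideas. That trees are favourable because their incidence matrix is injective is familiar from edge agreement \cite{zelazo,dimarogonas}. Our periodic solutions resemble the twisted states of phase oscillators \cite{wiley} and the splay states of geodesic consensus on manifolds \cite{tron,markdahl,loop}; see also \cite{holonomy} for the holonomy created by phase lags. Those twisted and splay states rest on a closed geodesic or a non-contractible loop of the state space. Here the state space is $\RR^n$, the metric can be arbitrarily close to the Euclidean one, and the Riccati inequality holds globally. The obstruction is the circulation of $g^\top P$, which we concentrate in a thin tube as in the Aharonov--Bohm effect \cite{ab}. The difficulty is to keep the agents around this tube forever, although the drift must contract every direction orthogonal to $g$.

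\section{Preliminaries and Problem Statement}

We consider $N\geq2$ agents
\begin{equation}\label{dyn}
\dot x_j=f(x_j)+g(x_j)u_j,\qquad x_j\in\RR^n,\ u_j\in\RR,
\end{equation}
communicating over a graph $\cG$, and write $\bx=(x_1,\dots,x_N)$.

\begin{assumption}\label{as:graph}
The graph $\cG$ is simple, undirected and connected, and its edges have positive weights.
\end{assumption}

This assumption is in force throughout. Each of the $Q$ edges $e$ is given an arbitrary orientation, from $k_e$ to $l_e$, and has weight $w_e=a_{k_el_e}=a_{l_ek_e}$. Column $e$ of the incidence matrix $E\in\RR^{N\times Q}$ has $-1$ in row $k_e$, $+1$ in row $l_e$ and zeros elsewhere. We set $W=\diag(w_e)$ and $L=EWE^\top$. The smallest positive eigenvalue of $L$ is $\lambda_2$, and $\cN_j$ is the set of neighbours of $j$. The matrix $E$ is injective exactly when $\cG$ is a tree.

\begin{assumption}\label{as:agent}
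The maps $f$, $g$ and $P=P^\top$ are smooth, $f$ is globally Lipschitz, $g$ is bounded, and $\underline pI\preceq P\preceq\overline pI$ with $\underline p>0$. For some $\mu,\rho>0$,
\begin{align}
\cL_fP-\rho\,Pgg^\top P&\preceq-2\mu P,\label{ric}\\
\cL_gP&=0,\label{kil}
\end{align}
on $\RR^n$, where $\cL$ is the Lie derivative.
\end{assumption}

We call such a triple $(f,g,P)$ \emph{admissible}. Let $\theta$ be the one-form $\theta(v)=g^\top Pv$. Apart from smoothness, Assumption~\ref{as:agent} is the hypothesis on the agents in \cite[Theorem~1]{source} without the integrability condition
\begin{equation}\label{int}
\theta=d\alpha\quad\text{for some }\alpha:\RR^n\to\RR .
\end{equation}
The triple has \emph{defect at most $\varepsilon$} if some $C^1$ function $\alpha$ satisfies
\begin{equation}\label{defect}
|\theta(v)-d\alpha(v)|\leq\varepsilon|v|_P
\end{equation}
for all tangent vectors $v$ at all points, where $|v|_P^2=v^\top Pv$.

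Let $d(\cdot,\cdot)$ be the distance of $P$. The metric is complete, so any two points are joined by a minimizing geodesic, which we parametrize on $[0,1]$. Choose one, $\gamma_e$, from $x_{k_e}$ to $x_{l_e}$ for each edge. The \emph{momentum} of the edge and the \emph{edge energy} are
$$
\Lambda_e=\int_{\gamma_e}\theta,\qquad V(\bx)=\sum_ew_e\,d(x_{k_e},x_{l_e})^2 .
$$
We study the distributed feedback
\begin{equation}\label{law}
u=-\beta EW\Lambda,\quad\text{that is,}\quad u_j=\beta\sum_{k\in\cN_j}a_{jk}\int_{x_j}^{x_k}\theta ,
\end{equation}
with gain $\beta>0$. It vanishes on the synchronization manifold $\{x_1=\dots=x_N\}$. Under \eqref{int} it is the law $u_j=\beta\sum_ka_{jk}(\alpha(x_k)-\alpha(x_j))$ of \cite{source}.

Minimizing geodesics need not be unique. By a \emph{solution} we mean a locally Lipschitz curve $\bx(t)$ that satisfies \eqref{dyn} and \eqref{law}, for almost every $t$, with some choice of the $\gamma_e$. The network \emph{synchronizes globally at rate $\nu>0$} if there is $K$ such that all solutions satisfy
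\begin{equation}\label{sync}
\sum_{j,k}\|x_j(t)-x_k(t)\|\leq K\exp(-\nu t)\sum_{j,k}\|x_j(0)-x_k(0)\| .
\end{equation}
Our examples fail in the following strong sense.

\begin{definition}
An admissible triple is \emph{frustrated} on $\cG$ if \eqref{dyn} with $u=0$ has a periodic solution $\bx^*$ such that:
\begin{enumerate}
\item[(F1)] $\bx^*$ does not meet the synchronization manifold;
\item[(F2)] the $\gamma_e$ are unique near $\bx^*$, and $EW\Lambda=0$ along $\bx^*$;
\item[(F3)] there are $c,C>0$ such that, for every $\beta>0$, every solution with $\|\bx(0)-\bx^*(0)\|\leq c$ satisfies $\|\bx(t)-\bx^*(t)\|\leq C\|\bx(0)-\bx^*(0)\|$ for all $t\geq0$.
\end{enumerate}
\end{definition}

In this case there is an open ball of initial states, the same for all gains, from which the network stays at a positive distance from the synchronization manifold.

\section{Properties of the edge energy}

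In this section the triple is admissible. Write $\bff(\bx)=(f(x_j))_j$ and $G(\bx)=\diag(g(x_j))\in\RR^{Nn\times N}$. To a choice of geodesics at $\bx$ we attach the vector $p\in\RR^{Nn}$ defined by
$$
p^\top v=2\sum_ew_e\big(\langle\gamma_e'(1),v_{l_e}\rangle_P-\langle\gamma_e'(0),v_{k_e}\rangle_P\big).
$$

\begin{lemma}\label{lem:energy}
For each ball $B\subset\RR^{Nn}$ there is $C$ such that, for all $\bx,\bx'\in B$ and all choices of geodesics at $\bx$, we have $\|p\|\leq C$ and
\begin{equation}\label{super}
V(\bx')\leq V(\bx)+p^\top(\bx'-\bx)+C\|\bx'-\bx\|^2 .
\end{equation}
Moreover,
\begin{equation}\label{pf}
G^\top p=2EW\Lambda,\qquad p^\top\bff\leq-2\mu V+\rho\Lambda^\top W\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
Put $v=\bx'-\bx$. The weighted sum of the energies of the curves $\gamma_e(s)+(1-s)v_{k_e}+sv_{l_e}$ is at least $V(\bx')$, and it equals $V(\bx)$ at $v=0$. Its gradient at $v=0$ is $p$, by the first variation formula. Its first and second derivatives in $v$ are uniformly bounded, because the positions and velocities of the $\gamma_e$ are bounded for $\bx\in B$. This proves the first claim.

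Along a geodesic, every vector field $X$ satisfies $2\frac{d}{ds}\langle\gamma',X\rangle_P=\cL_XP(\gamma',\gamma')$. For $X=g$, condition \eqref{kil} shows that $\theta(\gamma_e')$ is constant, hence equal to $\Lambda_e$. This gives the identity in \eqref{pf}. For $X=f$, integration over $[0,1]$ and \eqref{ric} give the inequality.
\end{proof}

Let $\bx(\cdot)$ be a locally Lipschitz curve in the interior of $B$. Then $\bx$ and $V\circ\bx$ are differentiable at almost every $t$. At such a time, every vector $p$ that satisfies \eqref{super} at $\bx(t)$ for all $\bx'\in B$ obeys
\begin{equation}\label{chain}
\tfrac{d}{dt}V(\bx(t))=p^\top\dot\bx(t).
\end{equation}
Indeed, the function $s\mapsto V(\bx(s))-p^\top\bx(s)-C\|\bx(s)-\bx(t)\|^2$ has a maximum at $s=t$.

The feedback \eqref{law} may be discontinuous, so the existence of solutions needs proof. We adapt an argument of Bressan, Cellina and Colombo \cite{bcc}.

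\begin{lemma}\label{lem:exist}
For every $\beta>0$ and every initial state there is a solution defined on $[0,\infty)$.
\end{lemma}

\begin{proof}
It is enough to work on $[0,1]$. Let $\bx_m$ be an Euler polygon with step $1/m$, with any choice of geodesics at the grid points. Let $p_m$ and $u_m$ be the corresponding step functions. Since $|\Lambda_e|$ is at most a constant times $\|x_{l_e}-x_{k_e}\|$, the closed loop has linear growth. The polygons therefore lie well inside a fixed ball $B$ and are uniformly Lipschitz.

Along a subsequence, $\bx_m\to\bx$ uniformly and $p_m\to p$ weakly in $L^2$. By \eqref{pf}, $u_m\to u=-\frac\beta2G(\bx)^\top p$ weakly, and $\dot\bx=\bff(\bx)+G(\bx)u$. Inequality \eqref{super} is affine in $p$, so it passes to the weak limit for each fixed $\bx'$. Using a countable dense set of points $\bx'$, we see that for almost every $t$ it holds for $(\bx(t),p(t))$ and all $\bx'\in B$. Then \eqref{chain} gives
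$$
V(\bx(1))-V(\bx(0))=\int_0^1p^\top\bff(\bx)-\tfrac2\beta\|u\|_{L^2}^2 .
$$
On the other hand, summing \eqref{super} over the Euler steps gives
\begin{multline*}
V(\bx_m(1))-V(\bx(0))\\ \leq\int_0^1p_m^\top\bff(\bx_m)-\tfrac2\beta\|u_m\|_{L^2}^2+O(1/m).
\end{multline*}
Hence $\limsup\|u_m\|_{L^2}\leq\|u\|_{L^2}$. So $u_m\to u$ strongly, and almost everywhere along a further subsequence. At a time $t$ where convergence holds, a subsequence of the chosen geodesics converges in $C^1$ to minimizing geodesics for $\bx(t)$. For these, $u(t)=-\beta EW\Lambda$.
\end{proof}

\section{A family of non-integrable agents}\label{sec:family}

Fix $\kappa=10^{-4}$ and $q=10\kappa$. The state is $x=(y,z,\zeta)\in\RR\times\CC\times\RR$, with $z=r\exp(\ii\varphi)$.

Choose a smooth $\chi:(0,\infty)\to[0,1]$ with compact support, equal to $1$ on $[1/100,3]$, and such that
\begin{equation}\label{slow}
|r\chi'(r)|\leq\kappa/16 .
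\end{equation}
A sufficiently wide bump function of $\log r$ will do. Choose a smooth $\chi_0(r)$ that vanishes near $r=0$ and equals $1$ on a half-line containing the support of $\chi$ in its interior. Define
$$
\omega=\chi_0(r)\,d\varphi,\qquad\vartheta=dy+\omega,\qquad\eta=y+\varphi\ \ (\mathrm{mod}\ 2\pi).
$$
The form $\omega$ is smooth and bounded on $\CC$, and $d\omega$ is supported in a small disc. The angle $\eta$ is defined for $z\neq0$, and $d\eta=\vartheta$ near the support of $\chi$.

The family has three parameters: a number $b_0$, and smooth $2\pi$-periodic functions $h:\RR\to\RR$ and $\Omega:\RR\to\CC$ with
\begin{equation}\label{Om}
\re\Omega\leq-\kappa/2,\qquad|\Omega|\leq3 .
\end{equation}
Set $H=\chi(r)h(\eta)$ and
$$
F=q+\big[\chi(r)\Omega(\eta)-(1-\chi(r))\kappa/2\big]z .
$$
Both are smooth functions of $(y,z)$ on $\RR\times\CC$. For $\delta>0$, the agent and its metric are
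\begin{equation}\label{agent}
\begin{aligned}
\dot y&=b_0+H-2\zeta-\omega(F)+u/\delta,\\
\dot z&=F,\qquad\dot\zeta=H-\zeta,\\
P&=\delta^2\vartheta^2+|dz|^2+\delta^2d\zeta^2 .
\end{aligned}
\end{equation}
Here $g=\delta^{-1}\partial_y$ and $\theta=\delta\vartheta$. When $h=0$ we may delete $\zeta$, which gives the \emph{three-dimensional version}. The lemmas of this section hold for both versions. Where $\chi=1$, the dynamics read
\begin{equation}\label{local}
\begin{aligned}
\dot\eta&=b_0+h(\eta)-2\zeta+u/\delta,\\
\dot z&=q+\Omega(\eta)z,\qquad\dot\zeta=h(\eta)-\zeta .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:adm}
There are $\delta_0\in(0,1/100]$ and $\rho_0>0$ such that, for $0<\delta\leq\delta_0$, the triple \eqref{agent} is admissible with $\mu=\kappa/16$ and $\rho=\rho_0/\delta^2$. Its defect is at most $\delta\sup|\omega|$.
\end{lemma}

\begin{proof}
Since $\omega$ is bounded, $P$ is bounded above and below. It does not depend on $y$, so \eqref{kil} holds. The function $\alpha=\delta y$ gives the bound on the defect. The drift is periodic in $y$ and affine in $\zeta$. For large $r$ we have $H=0$, $F=q-\kappa z/2$ and $\omega(F)=\operatorname{Im}(q/z)$. Hence $f$ is globally Lipschitz.

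It remains to prove \eqref{ric}. Let $v=(v_y,v_z,v_\zeta)$ be a tangent vector. Below, $C$ denotes constants that depend neither on the point nor on $\delta\leq1$. Since $\vartheta(f)=b_0+H-2\zeta$, Cartan's formula gives
\begin{align*}
\cL_fP(v,v)={}&2\langle v_z,dF(v)\rangle+2\delta^2v_\zeta\big(dH(v)-v_\zeta\big)\\
&+2\delta^2\vartheta(v)\big(dH(v)-2v_\zeta+d\omega(F,v_z)\big).
\end{align*}
Because $d\eta=\vartheta$ on the support of $\chi$,
\begin{align*}
dF(v)={}&\big[\chi\Omega-(1-\chi)\kappa/2\big]v_z\\
&+\chi'(\Omega+\kappa/2)\,z\,dr(v_z)+\chi\Omega'z\,\vartheta(v).
\end{align*}
With \eqref{slow} and \eqref{Om} this yields
$$
2\langle v_z,dF(v)\rangle\leq-\tfrac\kappa2|v_z|^2+C|v_z||\vartheta(v)| .
$$
For the same reason $|dH(v)|\leq C(|v_z|+|\vartheta(v)|)$. Also $|d\omega(F,v_z)|\leq C|v_z|$. The second term of $\cL_fP(v,v)$ is at most $-\delta^2v_\zeta^2+\delta^2dH(v)^2$. Choose $\delta_0$ so that $\delta_0^2\,dH(v)^2\leq\frac\kappa4(|v_z|^2+\vartheta(v)^2)$. With $n_v^2=|v_z|^2+\delta^2v_\zeta^2$, Young's inequality gives
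\begin{align*}
\cL_fP(v,v)&\leq-\tfrac\kappa4n_v^2+C|\vartheta(v)|\big(n_v+|\vartheta(v)|\big)\\
&\leq-\tfrac\kappa8|v|_P^2+\rho_0\,\vartheta(v)^2
\end{align*}
for a suitable $\rho_0$. Since $\theta=\delta\vartheta$, this is \eqref{ric}.
\end{proof}

From now on $\delta\leq\delta_0$. Away from the disc that carries $d\omega$, the momenta can be computed exactly. With $\Arg$ the principal argument, set
$$
\Delta(x,x')=y'-y+\Arg(z'/z).
$$

\begin{lemma}\label{lem:geo}
Suppose that $|z|,|z'|\geq1/2$, $|\Arg(z'/z)|\leq2.7$ and $|\Delta(x,x')|\leq7$. Then the minimizing geodesic from $x$ to $x'$ is unique, its momentum is $\delta\Delta(x,x')$, and
\begin{equation}\label{dist}
d(x,x')^2=\delta^2\Delta^2+|z'-z|^2+\delta^2(\zeta'-\zeta)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The segment $[z,z']$ is at distance at least $\frac12\cos1.35>\frac1{10}$ from the origin. Its open $\frac1{20}$-neighbourhood $U$ is convex, and $\omega=d\varphi$ on $U$. Over $U$ the angle $\eta$ has a real branch, and $P$ is constant in the coordinates $(\eta,z,\zeta)\in\RR\times U\times\RR$. Among curves that stay over $U$, the straight segment in these coordinates is therefore the only one of least energy. Its energy is the right side of \eqref{dist}, and its momentum is $\delta\Delta$.

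The interior of the ellipse with foci $z,z'$ and semi-minor axis $\frac1{20}$ lies in $U$. So a plane curve from $z$ to $z'$ that leaves $U$ has squared length at least $|z'-z|^2+\frac1{100}$. A curve from $x$ to $x'$ with such a projection has energy at least $|z'-z|^2+\frac1{100}+\delta^2(\zeta'-\zeta)^2$. This is larger than \eqref{dist}, since $\delta|\Delta|\leq0.07$.
\end{proof}

For a given signal $\eta(t)$, the $z$-equation in \eqref{local} is contracting. The next lemma shows that a modulated rotation nevertheless lets the small drift $q$ hold $z$ far from the origin.

\begin{lemma}\label{lem:avg}
Let $c\in\CC$ satisfy $|c|=1$ and $\re c\geq\frac12$. Let $\Phi$ be a smooth real function such that $\exp(-\ii\Phi)$ is $2\pi$-periodic, with mean $M$. Then $\dot z=q+(-\kappa c+\ii\dot\Phi)z$ has the $2\pi$-periodic solution
\begin{equation}\label{Z}
Z(t)=q\int_0^\infty\exp\big(-\kappa cs+\ii\Phi(t)-\ii\Phi(t-s)\big)\,ds ,
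\end{equation}
and $|Z(t)\exp(-\ii\Phi(t))-10M/c|\leq0.02$ for all $t$.
\end{lemma}

\begin{proof}
Formula \eqref{Z} is variation of constants. Write $\exp(-\ii\Phi)=M+\dot R$, where $R$ is periodic and $|R|\leq2\pi$. The constant $M$ contributes $qM/(\kappa c)=10M/c$ to $Z\exp(-\ii\Phi)$. After an integration by parts, $\dot R$ contributes
$$
qR(t)-q\kappa c\int_0^\infty\exp(-\kappa cs)R(t-s)\,ds ,
$$
whose modulus is at most $6\pi q<0.02$.
\end{proof}

\begin{lemma}\label{lem:frus}
Let $\bx^*$ be a periodic solution of $N$ uncoupled agents \eqref{agent}. Suppose that, for all times, nodes and edges,
\begin{gather*}
0.9\leq|z_j^*|\leq1.2,\qquad|\Arg(z^*_{l_e}/z^*_{k_e})|\leq2.6,\\
\Delta(x^*_{k_e},x^*_{l_e})=\Delta^*_e\in[-2\pi,2\pi],
\end{gather*}
where $\Delta^*\neq0$ is a constant vector with $EW\Delta^*=0$. In the four-dimensional version, suppose also that $h'=1$ on a neighbourhood of the values of the $\eta_j^*$. Then the triple is frustrated on $\cG$.
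\end{lemma}

\begin{proof}
Property (F1) follows from $\Delta^*\neq0$, and (F2) from Lemma~\ref{lem:geo}. Near $\bx^*(t)$ we use the deviations
$$
\tilde\eta_j=\Delta(x_j^*,x_j),\quad\tilde z_j=z_j-z_j^*,\quad\tilde\zeta_j=\zeta_j-\zeta_j^* .
$$
Their norm is equivalent to $\|\bx-\bx^*(t)\|$, uniformly in $t$. While they are smaller than a constant independent of $\beta$, equations \eqref{local} apply and Lemma~\ref{lem:geo} gives $\Lambda=\delta(\Delta^*+E^\top\tilde\eta)$. Hence $u/\delta=-\beta L\tilde\eta$.

In the three-dimensional version, $\dot{\tilde\eta}=-\beta L\tilde\eta$, so $\|\tilde\eta\|$ does not increase. In the four-dimensional version, an orthogonal diagonalization of $\beta L$ splits the $(\tilde\eta,\tilde\zeta)$-dynamics into the planar systems
$$
\dot\xi_1=(1-\sigma)\xi_1-2\xi_2,\qquad\dot\xi_2=\xi_1-\xi_2,\qquad\sigma\geq0 .
$$
For $\sigma\geq1$, the derivative of $\xi_1^2+2\xi_2^2$ is $2(1-\sigma)\xi_1^2-4\xi_2^2\leq0$. For $\sigma\leq1$, the derivative of $(\xi_1-\xi_2)^2+(1+\sigma)\xi_2^2$ is $-2\sigma(\xi_1-\xi_2)^2\leq0$. So $\|(\tilde\eta,\tilde\zeta)\|$ is at most an absolute constant times its initial value.

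In both versions,
$$
\dot{\tilde z}_j=\Omega(\eta_j)\tilde z_j+\big(\Omega(\eta_j)-\Omega(\eta^*_j)\big)z_j^* .
$$
By \eqref{Om}, $|\tilde z_j(t)|\leq|\tilde z_j(0)|+C\sup_{s\leq t}|\tilde\eta_j(s)|$ with $C$ independent of $\beta$. A solution that starts close enough to $\bx^*(0)$ thus never leaves the region where these estimates hold, and (F3) follows.
\end{proof}

\section{Main Results}

We begin with the part of \cite[Theorem~1]{source} that survives without \eqref{int}.

\begin{theorem}\label{th:pos}
Let Assumptions~\ref{as:graph} and \ref{as:agent} hold and let $\beta\geq\rho/(2\lambda_2)$. The network \eqref{dyn}, \eqref{law} has a solution on $[0,\infty)$ from every initial state. Moreover:
\begin{enumerate}
\item[(a)] if $\cG$ is a tree, it synchronizes globally at rate $\mu$;
\item[(b)] if the defect is at most $\varepsilon$ and $\rho\varepsilon^2<2\mu$, it synchronizes globally at rate $\mu-\rho\varepsilon^2/2$, whatever $\cG$ is.
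\end{enumerate}
\end{theorem}

\begin{proof}
Existence is Lemma~\ref{lem:exist}. Write $|\Lambda|_W^2=\Lambda^\top W\Lambda$. By \eqref{pf} and \eqref{chain}, every solution satisfies, almost everywhere,
$$
\dot V\leq-2\mu V+\rho|\Lambda|_W^2-2\beta\|EW\Lambda\|^2 .
$$
Decompose $\Lambda=E^\top v+\Lambda^c$ with $v\in\RR^N$ and $EW\Lambda^c=0$. The two terms are $W$-orthogonal, so
$$
|\Lambda|_W^2=v^\top Lv+|\Lambda^c|_W^2,\quad\|EW\Lambda\|^2=\|Lv\|^2\geq\lambda_2v^\top Lv .
$$
Since $2\beta\lambda_2\geq\rho$, we obtain
\begin{equation}\label{balance}
\dot V\leq-2\mu V+\rho|\Lambda^c|_W^2 .
\end{equation}
On a tree $EW$ is injective, so $\Lambda^c=0$. In general $|\Lambda^c|_W$ is the distance from $\Lambda$ to the range of $E^\top$. With $\alpha$ as in \eqref{defect}, this gives
$$
|\Lambda^c|_W^2\leq\sum_ew_e\Big(\int_{\gamma_e}(\theta-d\alpha)\Big)^2\leq\varepsilon^2V .
$$
In both cases $\dot V\leq-2\nu V$ with the stated rate $\nu$. Finally, $V$ lies between $\underline p\,\bx^\top(L\otimes I_n)\bx$ and $\overline p\,\bx^\top(L\otimes I_n)\bx$. As $\cG$ is connected, \eqref{sync} follows.
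\end{proof}

The next theorem shows that (a) extends to no other graph, even if one gives up the rate and allows any gain.

\begin{theorem}\label{th:neg}
Let $\cG$ satisfy Assumption~\ref{as:graph} and contain a cycle. There is an admissible triple on $\RR^4$, with constant $g$, that is frustrated on $\cG$.
\end{theorem}

\begin{proof}
\emph{Step 1: a circulation.} Let $e_0$ be an edge on a cycle, oriented from $l$ to $k$. The graph $\cG'=\cG-e_0$ is connected. Let $v\in\RR^N$ satisfy $v_k=0$ and $v_l=1$ and be harmonic for the weights of $\cG'$ at all other nodes. Then $0\leq v_j\leq1$. The effective conductance
$$
I=\sum_ja_{kj}v_j=\sum_ja_{lj}(1-v_j),
$$
with sums over neighbours in $\cG'$, is positive. Let $T\in(0,2\pi)$ solve $TI=w_{e_0}(2\pi-T)$. Put $\tau=Tv$ and
$$
\Delta^*_{e_0}=2\pi-T,\qquad\Delta^*_e=\tau_{l_e}-\tau_{k_e}\quad(e\neq e_0).
$$
Then $EW\Delta^*=0$. This holds at $k$ and $l$ by the choice of $T$, and at the other nodes by harmonicity.

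Give node $j$ the class $m(j)=0$ if $\tau_j=0$, the class $1$ if $0<\tau_j<T$, and the class $2$ if $\tau_j=T$. By harmonicity, a node of class $0$ other than $k$ has all its neighbours in class $0$. Likewise, a node of class $2$ other than $l$ has all its neighbours in class $2$. Hence $e_0$ is the only edge between the classes $0$ and $2$.

\emph{Step 2: three curves around the origin.} For $m=0,1,2$, let $Z_m$ be given by Lemma~\ref{lem:avg} with $\Phi=B_m\sin t$ and $c=c_m$, where
\begin{gather*}
B_0=B_1=2.2,\qquad B_2=2.6,\\
c_0=\exp(\ii\pi/3),\quad c_1=\exp(-\ii\pi/3),\quad c_2=1 .
\end{gather*}
The means are the Bessel values $J_0(2.2)=0.1103\ldots$ and $J_0(2.6)=-0.0968\ldots$ Thus $0.9\leq|Z_m|\leq1.2$. Moreover, the $Z_m$ have smooth periodic arguments $\varphi_m$ that lie within $0.03$ of
$$
2.2\sin t-\tfrac\pi3,\qquad2.2\sin t+\tfrac\pi3,\qquad2.6\sin t+\pi,
$$
respectively. Each of the angles
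\begin{equation}\label{gaps}
\varphi_1-\varphi_0,\qquad\varphi_2-\varphi_1,\qquad\varphi_0+2\pi-\varphi_2
\end{equation}
is within $0.46$ of $2\pi/3$, and so belongs to $(0,2.6)$.

\emph{Step 3: the agent.} Choose $a>0$ so small that the intervals of radius $3a$ around the distinct values of $\tau$ are disjoint modulo $2\pi$. Take $b_0=0$, and choose $h$ and $\Omega$ such that, for all $j$,
\begin{align*}
h(\tau_j+\xi)&=\xi&&(|\xi|\leq2a),\\
\Omega(\tau_j+\xi)&=-\kappa c_{m(j)}+\ii B_{m(j)}\xi/a&&(|\xi|\leq a).
\end{align*}
These requirements are consistent, because $m(j)$ depends only on $\tau_j$. The second formula satisfies the convex constraints \eqref{Om} for $|\xi|\leq1.1a$. Interpolating with the constant $-\kappa/2$ therefore gives a smooth periodic $\Omega$ that satisfies \eqref{Om}. The triple is admissible by Lemma~\ref{lem:adm}.

\emph{Step 4: the periodic solution.} Set
\begin{gather*}
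y_j^*=\tau_j+a\cos t-\varphi_{m(j)}(t),\qquad z_j^*=Z_{m(j)}(t),\\
\zeta_j^*=\tfrac a2(\cos t+\sin t).
\end{gather*}
Then $\eta_j^*=\tau_j+a\cos t$, and substitution shows that \eqref{local} holds with $u=0$. An edge $e\neq e_0$ joins equal or consecutive classes. By \eqref{gaps}, $\Arg(z^*_{l_e}/z^*_{k_e})=\varphi_{m(l_e)}-\varphi_{m(k_e)}$, so $\Delta(x^*_{k_e},x^*_{l_e})=\tau_{l_e}-\tau_{k_e}$. On $e_0$ we have $\Arg(z_k^*/z_l^*)=\varphi_0+2\pi-\varphi_2$, so $\Delta(x_l^*,x_k^*)=2\pi-T$. All the hypotheses of Lemma~\ref{lem:frus} hold.
\end{proof}

\begin{corollary}
Under Assumption~\ref{as:graph}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cG$ is a tree.
\item[(ii)] For every admissible triple, \eqref{law} with some gain synchronizes the network globally at a positive rate.
\item[(iii)] For every admissible triple, the initial states from which some solution, with some gain, satisfies $x_j-x_k\to0$ for all $j,k$ are dense.
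\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{th:pos} gives (i)$\Rightarrow$(ii), Lemma~\ref{lem:exist} gives (ii)$\Rightarrow$(iii), and Theorem~\ref{th:neg} gives (iii)$\Rightarrow$(i).
\end{proof}

\noindent\textbf{Remark.}
In the example, no other feedback makes the edge energy strictly decreasing. By \eqref{dist}, $V$ is smooth near $\bx^*$, and by \eqref{pf} its derivative at points of $\bx^*$ does not depend on $u$. Since $V(\bx^*(t))$ is positive and periodic, at one of these points $V>0$ and $\dot V=0$ for all inputs. Nor does it help to pass the signals $(EW\Lambda)_j$ through nonlinear, adaptive or dynamic controllers: if these return zero for the zero signal, $\bx^*$ remains a solution.

\medskip
\noindent\textbf{Remark.}
In the coordinates $(\delta y,z,\delta\zeta)$, the field $g$ is the first basis vector and $P\to I$ uniformly as $\delta\to0$. The defect tends to $0$ too, while $\mu$ stays fixed and $\rho=\rho_0/\delta^2$ grows. So a tolerance on the defect must involve $\rho$, as the one in Theorem~\ref{th:pos}(b) does.

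\section{Illustration: one agent for all rings}

The agent of Theorem~\ref{th:neg} depends on the weighted graph. For rings with unit weights this can be avoided. Take the three-dimensional version of \eqref{agent} with $b_0=1$ and $\Omega(\eta)=-\kappa+\ii(1-\frac15\cos\eta)$. Where $\chi=1$, it reads
\begin{equation}\label{ring}
\dot\eta=1+u/\delta,\qquad\dot z=q+\big(-\kappa+\ii(1-\tfrac15\cos\eta)\big)z .
\end{equation}

\begin{theorem}\label{th:ring}
This admissible triple on $\RR^3$ has the following properties.
\begin{enumerate}
\item[(a)] It is frustrated on the ring of $N$ nodes with unit weights, for every $N\geq3$.
\item[(b)] For the same $f$ and $g$, no $C^1$ Riemannian metric on $\RR^3$ satisfies \eqref{ric}, \eqref{kil} and \eqref{int}, whatever $\mu,\rho>0$ are.
\end{enumerate}
\end{theorem}

\begin{proof}
For $0<b\leq\frac15$, let $Z_b$ be given by Lemma~\ref{lem:avg} with $c=1$ and $\Phi_b(t)=t-b\sin t$. The mean is $J_1(b)$, which lies in $[0.49b,0.5b]$.

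(a) The curve $Z=Z_{1/5}$ satisfies $0.9\leq|Z|\leq1.2$. It has a smooth argument $\varphi$ within $0.03$ of $\Phi_{1/5}$. Hence $X(t)=(t-\varphi(t),Z(t))$ is $2\pi$-periodic. It has $\eta=t$, so it solves \eqref{ring} with $u=0$. Put $x_j^*(t)=X(t+2\pi j/N)$ and orient the edges from $j$ to $j+1$ modulo $N$. We have
$$
|\varphi(t+2\pi/N)-\varphi(t)|\leq2\pi/3+0.46<2.6 .
$$
So this difference is the principal argument of $Z(t+2\pi/N)/Z(t)$, and $\Delta(x_j^*,x_{j+1}^*)=2\pi/N$ on every edge. A constant vector lies in the kernel of $E$, and Lemma~\ref{lem:frus} applies.

(b) Suppose that $\hat P$ and $\alpha$ satisfy the three conditions. By \eqref{kil}, $\hat P$ does not depend on $y$, and therefore neither does $d\alpha=g^\top\hat P$. Since $d\alpha(g)>0$, the function $\alpha$ is a positive multiple of $Y=y+\alpha_0(z)$ for some $C^2$ function $\alpha_0$. In the coordinates $(Y,z)$, the metric $\hat P$ is the sum of a constant multiple of $dY^2$ and a $C^1$ metric $S(z)$ on the plane.

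On vectors with $dY=0$, inequality \eqref{ric} gives $\cL_{F_Y}S\prec0$ for each $Y$, where $F_Y(z)=F(Y-\alpha_0(z),z)$. Taking the trace with respect to $S$, we get
$$
\dive F_Y+dD(F_Y)<0,\qquad D=\tfrac12\log\det S .
$$
Let $\psi=1-\partial_\varphi\alpha_0$. Its mean on every circle centred at $0$ is $1$. For $1/100<r<3$, the last inequality becomes
\begin{equation}\label{trace}
-2\kappa+\tfrac15\psi(z)\sin\eta+dD\big(q+\Omega(\eta)z\big)<0 .
\end{equation}
It holds for all $\eta$, because $Y$ is arbitrary.

Let $b\in[0.02,0.1]$, so that $0.07\leq|Z_b|\leq0.52$. At $z=Z_b(t)$ choose $\eta$ with $\cos\eta=5b\cos t$ and $\psi\sin\eta\geq0$. Then $|\sin\eta|\geq\frac12$ and $q+\Omega(\eta)z=\dot Z_b(t)$. The last term of \eqref{trace} is now the derivative of the periodic function $D(Z_b(t))$. Integration over a period gives
\begin{equation}\label{small}
\int_0^{2\pi}|\psi(Z_b(t))|\,dt\leq40\pi\kappa .
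\end{equation}

Let $\mathcal A=\{0.2\leq|z|\leq0.4\}$. By Lemma~\ref{lem:avg}, the loop $Z_{0.02}$ has winding number $0$ around each point of $\mathcal A$, and the loop $Z_{0.1}$ has winding number $1$. So the map $(b,t)\mapsto Z_b(t)$ covers $\mathcal A$. Its Jacobian has modulus at most $20$, since $|\dot Z_b|\leq1$ by the differential equation and $|\partial_bZ_b|\leq2q/\kappa=20$ by \eqref{Z}. The area formula and \eqref{small} give
$$
0.12\pi=\int_{\mathcal A}\psi\leq\int_{\mathcal A}|\psi|\leq20\cdot0.08\cdot40\pi\kappa=0.0064\pi,
$$
which is false.
\end{proof}

By (b), the failure on rings cannot be repaired by passing to an integrable metric. Part (b) also shows that Theorem~\ref{th:pos}(a) covers agents to which \cite[Theorem~1]{source} does not apply with any metric. Part (a) shows that the tolerance $\sqrt{2\mu/\rho}$ of Theorem~\ref{th:pos}(b) has the right order.

\begin{corollary}\label{cor:tol}
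There is an absolute constant $C_*$ with the following property. If $\mu,\rho,\varepsilon>0$ and $\rho\varepsilon^2\geq C_*\mu$, then some triple on $\RR^3$ is admissible with constants $\mu$ and $\rho$, has defect at most $\varepsilon$, and is frustrated on every ring with unit weights.
\end{corollary}

\begin{proof}
Fix one triple as in Theorem~\ref{th:ring}, with constants $(\mu_1,\rho_1,\varepsilon_1)$ from Lemma~\ref{lem:adm}. Put $C_*=\rho_1\varepsilon_1^2/\mu_1$. For $s_1,s_2>0$, the triple $(s_1f,s_2g,P)$ has constants $(s_1\mu_1,s_1\rho_1/s_2^2,s_2\varepsilon_1)$. It is still frustrated, because only time and the gain have been rescaled. Choose $s_1$ and $s_2$ so that the first two constants are $\mu$ and $\rho$. The third is then $\sqrt{C_*\mu/\rho}\leq\varepsilon$.
\end{proof}

\section{Conclusion}

For smooth agents and the feedback \eqref{law}, the integrability condition can be deleted from the synchronization theorem of \cite{source} exactly when the graph is a tree. On any other connected graph, the edge momenta can circulate around a cycle while their sum vanishes at every node, and this state can be stable for all gains. The negative results concern this feedback and the edge energy of the given graph. They do not say that the agents cannot be synchronized: by Theorem~\ref{th:pos}, it suffices to use only the links of a spanning tree, with a large enough gain.

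The critical value of $\rho\varepsilon^2/\mu$, below which synchronization is guaranteed on all connected graphs, lies between $2$ and $C_*$. The slow cutoff \eqref{slow} makes our $C_*$ extremely large, and we have not determined the exact value.

\end{document}
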